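# The Price of a Shared Constraint: Cycles and Sharp Step-Sizes for Proximal Gradient Tracking in Decentralized Min-Max Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The PRECISION algorithm of Liu, Zhang, Lu and Liu solves decentralized constrained min-max problems by projecting along tracked gradients. On a single machine, projecting onto a convex set does not shrink the range of safe step-sizes. We ask whether this remains true over a network when all agents share the set, and we show that it does not. On explicit networks with small spectral gap $\gamma$, *every* closed convex set of dimension at least three that is not affine can trap the algorithm near a cycle. This includes half-spaces, boxes, simplices and balls. The inner objectives are $L$-smooth and strongly concave, and the failure begins at step-sizes of order $\gamma/L$. Below that order we prove convergence for the full nonconvex-strongly-concave problem. With the best constant step-sizes and condition number $\kappa$, the inner problem needs $\Theta(\kappa/\gamma)$ rounds per digit on these sets, against $\Theta(\kappa+\sqrt\kappa/\gamma)$ on affine sets. The cycles also occur for NEXT and SONATA, and they contradict the convergence theorem originally stated for PRECISION.

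## 1 Introduction

In decentralized learning, agents train a common model by exchanging vectors with their neighbors. Fairness and robustness requirements often turn the task into a min-max problem, with variables confined to a box, a ball or a simplex. A popular design estimates the global gradient by gradient tracking, takes a projected step along the estimate, and damps that step. PRECISION [1], NEXT [2], SONATA [3, 4] and Projected Push-Pull [5] all work this way.

These methods are harder to analyze than their unconstrained versions. The difficulty could plausibly lie in the proofs alone, since a projection is nonexpansive and every agent applies the same one. We therefore ask:

> *Which shared constraint sets actually make gradient tracking less stable, and by how much?*

A convincing counterexample faces three challenges. First, the local objectives must be strongly concave in the inner variable, so that the unconstrained method converges and only the constraint is to blame. Second, the set must be given in advance. Third, the failure must occur from the algorithm's own initialization and survive perturbations of the starting point. Our results are as follows.

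- **Cycles.** On a class of networks that includes two weakly linked agents, every non-affine closed convex set of dimension at least three admits such a counterexample. A second-order cone constraint does so on every vertex-transitive network with small gap (Theorem 1).
- **A matching guarantee.** On every connected network, PRECISION converges with inner step-size of order $\gamma/L$ (Theorem 2). With $m$ agents holding $n$ samples each, the factor $m\sqrt n$ in the sample bound of [1] becomes $\sqrt{mn}+m/\gamma$ (Corollary 4).
- **A dichotomy.** On the first class of networks, the order of the optimally tuned inner complexity depends only on whether the set is affine. The two cases differ by a factor of order $\min\{\sqrt\kappa,1/\gamma\}$ (Theorem 3).

Section 2 gives the setting and earlier work. Section 3 states the results, Section 4 applies them to existing algorithms, and Section 5 concludes. The proofs are in the appendices.

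## 2 Preliminaries and related work

### 2.1 Preliminaries of Decentralized Min-Max Optimization

**1) Problem and notation:** The agents solve
$$
\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ F(x,y)+h(x),\qquad F=\frac1m\sum_{i=1}^mF_i,\quad F_i=\frac1n\sum_{j=1}^nf_{ij},
$$
where $\mathcal X,\mathcal Y$ are closed convex sets and $h$ is a finite convex function. Let $y^*(x)$ be the inner maximizer, and put $J(x)=F(x,y^*(x))$ and $Q=J+h$.

For a stacked vector $w=(w_1,\dots,w_m)$, let $\bar w$ be its mean and $w^\perp=w-\mathbf1\bar w$. Stacked norms and inner products are averaged over agents, so $\|w\|^2=\|\bar w\|^2+\|w^\perp\|^2$. The projection $\Pi_{\mathcal Y}$ acts on each agent separately.

**2) Networks:** The mixing matrix $M$ is symmetric, doubly stochastic and irreducible, with $M_{ii}\ge1/2$. Its eigenvalues lie in $[0,1]$. Let $\lambda$ be the second largest, and put $\gamma=1-\lambda$.

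**Definition 1.** $M$ is *spherical* if there are unit vectors $u_1,\dots,u_m\in\mathbb R^k$ with $\sum_jM_{ij}u_j=\lambda u_i$ for all $i$. It is *balanced* if this holds with $k=1$.

Balanced examples include two agents, hypercubes, and two equal cliques joined by a perfect matching, all with uniform edge weights. Every vertex-transitive $M$, such as a ring or a torus, is spherical. Indeed, the projector onto its $\lambda$-eigenspace has constant diagonal, so the rows of an orthonormal basis matrix of that eigenspace have equal norms.

### 2.2 Related Work

**1) Unconstrained gradient tracking:** For strongly convex local objectives, network-independent step-sizes are safe [6]. Tian, Chai and Xu [7] obtain exact worst-case rates by a small-gain argument. We claim no novelty for the affine half of Theorem 3, which serves as the baseline. Koloskova, Lin and Stich [8] obtain bounds linear in $1/\gamma$ that also cover nonconvex objectives.

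**2) Constrained gradient tracking:** The works [2–5] give sufficient conditions for convergence. Single-round nonconvex bounds such as that of [3] carry a factor $\gamma^{-2}$ (see [11, Remark 4.1]). The closest negative result is that of Akgün et al. [5]. They show that certain error recursions cannot hold without damping, which obstructs a proof technique but does not give a nonconvergent run. The divergence examples of Hong et al. [9] use nonconvex local functions. We know of no earlier example in which a shared convex constraint causes failure at small step-sizes.

The primal-dual methods of Alghunaim et al. [6] place the proximal map differently and keep network-independent step-sizes. Our lower bound therefore concerns projection along tracked gradients, not all algorithms.

**3) Decentralized min-max optimization:** DREAM [10] uses $O(mn+\sqrt{mn}\,\kappa^2\varepsilon^{-2})$ samples, with unconstrained $x$ and several gossip rounds per iteration. VRLM [11] handles both constraints with one round per iteration. After a suitable initialization it uses $T=O((\kappa^2+\kappa\gamma^{-2})\varepsilon^{-2})$ rounds and $O(mn+m\sqrt n\,T)$ samples.

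**4) Techniques:** Lessard, Recht and Packard [13] used a cycle to disprove convergence of the heavy-ball method. We use smooth convex interpolation [12]. From Goujaud, Taylor and Dieuleveut [14] we borrow the idea of stabilizing a cycle by making the objective an isotropic quadratic near its points. The potential in Theorem 2 adapts the one in [10].

## 3 Solution Approach

### 3.1 The PRECISION Algorithm

Write $z=(x,y)$, and let $s=(p,d)$ be the pair of trackers. All agents start at a common $z^0\in\mathcal X\times\mathcal Y$, with $s_{i,0}=v_{i,0}=\nabla F_i(z^0)$.

- *Step 1 (Proximal points):*
$$\tilde x_{i,t}=\arg\min_{x\in\mathcal X}\ \langle p_{i,t},x\rangle+\tfrac\tau2\|x-x_{i,t}\|^2+h(x),\qquad \tilde y_{i,t}=\Pi_{\mathcal Y}(y_{i,t}+\alpha d_{i,t}).$$
- *Step 2 (Mixing):* $x_{t+1}=Mx_t+\nu(\tilde x_t-x_t)$ and $y_{t+1}=My_t+\eta(\tilde y_t-y_t)$.
- *Step 3 (Recursive estimator [16]):* If $q$ divides $t+1$, set $v_{i,t+1}=\nabla F_i(z_{i,t+1})$. Otherwise add to $v_{i,t}$ the mean of $\nabla f_{ij}(z_{i,t+1})-\nabla f_{ij}(z_{i,t})$ over $B$ uniform indices $j$. All draws are independent.
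- *Step 4 (Tracking):* $s_{t+1}=Ms_t+v_{t+1}-v_t$.

The effective step-sizes are $a=\eta\alpha$ and $b=\nu/\tau$.

An *inner problem* is an instance with $f_{ij}(x,y)=-f_i(y)$ for all $j$. Its estimators are exact for any batch sizes, including the adaptive ones of PRECISION$^+$ [1]. For inner problems we discard $x$ and write $p=-d$ and $g_{i,t}=\nabla f_i(y_{i,t})$. The algorithm becomes
$$
\tilde y_t=\Pi_{\mathcal Y}(y_t-\alpha p_t),\qquad y_{t+1}=My_t+\eta(\tilde y_t-y_t),\qquad p_{t+1}=Mp_t+g_{t+1}-g_t,\tag{1}
$$
with $y_0=\mathbf1y^0$ and $p_0=g_0$.

### 3.2 How the Constraint Sustains a Cycle

When one group of agents presses against the boundary and another does not, their trackers disagree. Step 4 accumulates this disagreement, so the force exerted by the boundary reappears later as a correction to the gradients. We let the two groups touch the boundary in turn, timed so that the delayed force replaces the energy that descent dissipates. The objectives are then interpolated along this motion. Every non-affine closed convex set resembles a half-space near some boundary point, so one stable cycle serves all such sets.

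### 3.3 Theoretical Results

**Assumption 1 (Objectives).** Each $\nabla f_{ij}$ is $L$-Lipschitz, each $F_i(x,\cdot)$ is $\mu$-strongly concave, and $Q^*=\inf_{\mathcal X}Q>-\infty$. We put $\kappa=L/\mu$.

**Assumption 2 (Parameters).** $0<\eta,\nu\le1/4$, $0<\alpha\le1/L$ and $\tau>0$.

Step 2 then forms convex combinations, so all iterates are feasible.

**Theorem 1 (Nonconvergence).** *There are absolute constants $0<c\le1\le C$ with the following property. Let Assumption 2 hold and let*
$$C\gamma/L\le a\le c\gamma/\mu.\tag{2}$$
*Suppose that either*

*(i) $M$ is balanced, and $\mathcal Y$ is any closed convex set of dimension at least three that is not affine; or*

*(ii) $M$ is spherical, and $\mathcal Y=\{(w_0,w,w')\in\mathbb R\times\mathbb R^k\times\mathbb R:\ w_0\ge\|w\|\}$.*

*Then there is an inner problem satisfying Assumption 1, and a nonempty relatively open set of starting points $y^0\in\mathcal Y$, for which $\inf_t\|y_t-\mathbf1y^*\|>0$.*

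For the positive result, define
$$
\mathcal E_t=L^2\|z_t^\perp\|^2+\|s_t-\mathbf1\nabla F(\bar z_t)\|^2,\qquad 
\mathfrak M_t=\tau^2\|\tilde x_t-x_t\|^2+L^2\|\bar y_t-y^*(\bar x_t)\|^2+\mathcal E_t .
$$
Up to normalization, $\mathfrak M_t$ dominates the metric of [1]. For $\tau=L$, nonexpansiveness of the proximal map shows that the squared proximal gradient mapping of $Q$ at $\bar x_t$ is $O(\mathfrak M_t)$. Put $\zeta=\|s_0^\perp\|$ and
$$\Delta=Q(x^0)-Q^*+J(x^0)-F(z^0)+\zeta^2/L.$$

**Theorem 2 (Convergence).** *Let Assumptions 1–2 hold, with $a\le\gamma/(50L)$, $b\le a/(12\kappa^2)$ and $q\le mB/\gamma^2$. Then*
$$\frac1T\sum_{t<T}\mathbb E\,\mathfrak M_t\le\frac{2\Delta}{bT}.$$
*For an inner problem, the conditions on $b$ and $q$ are not needed, and $\|y_t-\mathbf1y^*\|^2=O((1-a\mu)^t)$.*

Let $\rho$ be the supremum of $\limsup_t\|y_t-\mathbf1y^*\|^{1/t}$ over inner problems satisfying Assumption 1 and over starting points. Let $\mathcal T(\mathcal Y)$ be the infimum of $1/(1-\rho)$ over the parameters allowed by Assumption 2, where $\rho\ge1$ counts as $\infty$. This is the order of the number of rounds per digit under the best tuning.

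**Theorem 3 (Dichotomy).** *Let $M$ be balanced and $\dim\mathcal Y\ge3$. Up to absolute constants,*
$$
\mathcal T(\mathcal Y)\asymp\begin{cases}\kappa+\sqrt\kappa/\gamma,&\mathcal Y\text{ affine},\\ \kappa/\gamma,&\text{otherwise}.\end{cases}
$$

**Corollary 4 (Complexity).** *Take $\tau=1/\alpha=L$, $\eta=\gamma/50$, $\nu=\eta/(12\kappa^2)$, $B=\lceil\gamma\sqrt{n/m}\rceil$ and $q=\lfloor mB/\gamma^2\rfloor$. The average of $\mathbb E\,\mathfrak M_t$ is at most $\varepsilon^2$ after $\lceil1200\kappa^2L\Delta/(\gamma\varepsilon^2)\rceil$ rounds, which use*
$$O\big(mn+(\sqrt{mn}+m/\gamma)\,\kappa^2L\Delta\,\varepsilon^{-2}\big)\ \text{ samples}.$$

**Remark 1.** The window (2) contains admissible step-sizes whenever $\kappa\ge C/c$ and $\gamma\le1/(4C)$. The hard instance depends on the step-sizes, but its own condition number is bounded by an absolute constant. For large $\kappa$, the window contains $\gamma/\sqrt{L\mu}$, the order of the best unconstrained step-size on a poorly connected network.

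## 4 Consequences for Existing Algorithms

**1) The guarantee stated for PRECISION:** Theorem 1 of [1] cannot hold as stated. Take $L=1$, $\alpha=1/4$, $\eta=1/8$, $\gamma=1/(32C)$ and $\mu=c/C$. Let $M=(1-\gamma)I+\frac\gamma m\mathbf1\mathbf1^\top$ with $m$ even, and let $\mathcal Y$ be a cube in $\mathbb R^3$. Then $M$ is balanced and (2) holds.

Each bound on $\eta$ in that theorem is either at least $1/8$ or proportional to $m$. For large $m$ and small $\nu$, its hypotheses therefore hold and its constants are positive. It predicts $O(1/T)$ decay of a metric that our Theorem 1 bounds away from zero. Its proof replaces local trackers by their mean inside inner products with locally projected points, which drops the tracking error. Theorem 2 above supplies a valid replacement.

**2) NEXT, SONATA and Projected Push-Pull:** With linearized surrogates and a fixed symmetric matrix, these methods use $y_{t+1}=M(y_t+\eta(\tilde y_t-y_t))$. Their tracker is either the one in (1) or $p_{t+1}=M(p_t+g_{t+1}-g_t)$. Theorem 1 holds for both versions and every $\eta\in(0,1]$, including the undamped case (Appendix C.4).

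## 5 Conclusion

A constraint shared by all agents can shrink the safe step-size of gradient tracking by the full factor $\gamma$, and damping helps only through the product $\eta\alpha$. On balanced networks and in dimension at least three, this happens for every set that is not affine. We have not optimized the constants $c$ and $C$. Sets of dimension one or two remain open, as does the threshold for a half-space on a long ring.

## Appendix A: Proof Sketch of Main Results

Theorem 1 rests on an exact periodic run on a cone $\mathcal C$ and on the stability of that run. In case (i), $\mathcal C$ is the half-space $\{w_1\ge0\}$ of a subspace of dimension at least three. In case (ii), $\mathcal C=\mathcal Y$.

**Lemma 1 (Periodic run).** *There are absolute constants $c,C$ for which Assumption 2 and (2) imply the following. There exist $\mu$-strongly convex, $L$-smooth functions $f_i$, a number $\mu'\in[\mu,L]$ with $a\mu'\le\gamma/4$, and a periodic run $(y^\circ_t,p^\circ_t)$ of (1) on $\mathcal C$, such that:*

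*(a) $\nabla f_i(w)=\nabla f_i(y^\circ_{i,t})+\mu'(w-y^\circ_{i,t})$ for all $w$ near $y^\circ_{i,t}$.*

*(b) If $y_t^\circ=\mathbf1w$, as happens at $t=0$, then $w$ is in the relative interior of $\mathcal C$, and the gradient of $\sum_if_i$ at $w$ has a nonzero component in the span of $\mathcal C$.*

**Lemma 2 (Stability).** *For a closed convex set $\mathcal Y'$, let*
$$\epsilon_\Pi=\max_t\|(\Pi_{\mathcal Y'}-\Pi_{\mathcal C})(y^\circ_t-\alpha p^\circ_t)\|.$$
*Given $\varepsilon>0$, if $\epsilon_\Pi$ and $\|y_0-y^\circ_0\|$ are small enough, then the run on $\mathcal Y'$ with the same $f_i$ satisfies $\sup_t\|y_t-y_t^\circ\|\le\varepsilon$.*

Theorem 2 charges all errors to the local displacements $r^x_t=\nu(\tilde x_t-x_t)$ and $r^y_t=\eta(\tilde y_t-y_t)$. Write $r_t=(r^x_t,r^y_t)$ and
$$e_t=(e^x_t,e^y_t)=s_t-\mathbf1\nabla F(\bar z_t),\quad \delta_t=J(\bar x_t)-F(\bar z_t),\quad Q_t=J(\bar x_t)+\frac1m\sum_ih(x_{i,t}).$$

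**Lemma 3 (Descent).** *If $aL\le1/5$, then*
$$Q_{t+1}\le Q_t-\tfrac1b\|r^x_t\|^2+\big(\|e^x_t\|+\sqrt{2\kappa L\delta_t}\big)\|r^x_t\|+\kappa L\|r^x_t\|^2,\tag{3}$$
$$\delta_{t+1}\le(1-a\mu)\delta_t-\tfrac2{5a}\|r^y_t\|^2+\tfrac a2\big(L^2\|y_t^\perp\|^2+\|e^y_t\|^2\big)+\sqrt{2\kappa L\delta_t}\,\|r^x_t\|+\tfrac32\kappa L\|r^x_t\|^2.\tag{4}$$

**Lemma 4 (Accumulated error).** *Let $a\le\gamma/(50L)$. Suppose either that $\sigma=0$ and $q\le mB/\gamma^2$, or that the problem is inner and $0\le\sigma\le\gamma/2$. Then*
$$a\sum_{t<T}(1-\sigma)^{-t}\,\mathbb E\,\mathcal E_t\le\frac{\zeta^2}L+\frac1{4a}\sum_{t<T}(1-\sigma)^{-t}\,\mathbb E\|r_t\|^2 .$$

## Appendix B: Proof of Lemmas

### B.1 Proof of Lemma 1

**Step 1: A planar curve.** Fix a $C^\infty$ function $R$ with $R(\theta+\pi)=-R(\theta)$, with $R=1$ on $[0.1,\pi-0.1]$, and with $R'>0$ on $(-0.1,0.1)$. Put
$$Z(\theta)=\int_0^\infty e^{-r}R(\theta-r)\,dr,\qquad E=Z+R/4,$$
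and let $A$ be the primitive of $E$ with mean zero. These functions change sign under a shift by $\pi$, and $Z'=R-Z$ with $|Z|<1$.

We have $Z(-0.1)\le-1+2e^{-(\pi-0.2)}<-0.89$ and $|Z'|\le2$. Hence
$$Z<-0.29\quad\text{and}\quad E<-0.04\qquad\text{on }[-0.2,0.2].\tag{5}$$

The closed curve $(R,Z)$ is immersed, because $R'=0$ only where $R=\pm1$, and there $Z'\ne0$. It is also injective. Indeed, $Z$ is strictly monotone on each plateau of $R$, and $R$ is strictly monotone on each transition. By (5), $Z$ has opposite signs on the two transitions. Compactness now gives an absolute $c_0>0$ such that
$$\mathcal B_0(\theta,\theta'):=\tfrac18|R(\theta')-R(\theta)|^2+\tfrac12|Z(\theta')-Z(\theta)|^2\ge2c_0|\theta'-\theta|^2\quad\text{for }|\theta'-\theta|\le\pi.\tag{6}$$

**Step 2: Solving the linear equations.** Let $\omega=2\pi/N$ for an integer $N$, and put $\xi=\omega/\gamma$. Assume that $\xi$ and $\gamma/\eta$ are at most a small absolute constant $\xi_0\le1/5$, so that $\omega<0.05$. Write $Dw(\theta)=(w(\theta+\omega)-w(\theta))/\omega$.

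A *channel* is a tuple $(y,\tilde y,P,G,K)$ of scalar $2\pi$-periodic functions of one of two types.

- A *common* channel satisfies $\tilde y=y+\frac\omega\eta Dy$ and $P=G=K-Dy$.
- A *mode* channel satisfies $\tilde y=y+\frac\omega\eta Dy+\frac\gamma\eta y$ and, for some function $W$,
$$P=\xi DW,\qquad G=W+P,\qquad K=P+Dy+y/\xi.$$

Agent $i$ receives a common channel unchanged and a mode channel multiplied by $u_i$. Thus $M$ acts on the two types as $1$ and $1-\gamma$.

Evaluate at $\theta_t=\theta_0+\omega t$, and set $p=\frac\omega aP$ and $g=\frac\omega aG$. The second equation of (1) holds by the definition of $\tilde y$. The third holds because $P=G$ in a common channel and $\omega DP+\gamma P=\omega DG$ in a mode channel. In both types,
$$y-\alpha p=\tilde y-\tfrac\omega\eta K.\tag{7}$$

We use the following five channels, with $S$ and $\beta$ chosen below. Substitution verifies the identity for $K$ in rows 2 and 5.

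| | type | $y$ | $K$ | $W$ |
|---|---|---|---|---|
| 1 | common | $\xi^2S$ | $\lvert DR\rvert/\xi$ | |
| 2 | mode | $\xi^2DA$ | $DR/\xi$ | $\xi^{-2}R-A-\xi DA$ |
| 3 | common | $\beta Z$ | $0$ | |
| 4 | common | $\xi^{1/2}S$ | $0$ | |
| 5 | mode | $\xi^{3/2}DR$ | $0$ | $-\xi^{-1/2}(R+\xi DR)$ |

Write $[j]$ for channel $j$. The vectors of agent $i$ are
$$\big([1]+u_i[2],\ [3],\ [4]+u_i[5]\big)\ \text{ in case (i)},\qquad\big([1],\ u_i[2],\ [3]\big)\ \text{ in case (ii)},$$
padded with zeros if necessary.

**Step 3: The projection.** The function $DR$ is supported in $I=[-0.15,0.15]+\pi\mathbb Z$. It is nonnegative near $0$ and nonpositive near $\pi$, so $|DR|$ is smooth.

Let $\xi^2\tilde E$ be the function $\tilde y$ of channel 2. In each $C^l$ norm, $\tilde E=E+O(\xi_0)$. By (5), for small $\xi_0$ the function $\tilde E$ is bounded away from zero on $I$, and $\tilde E\,DR\le0$.

Fix a smooth $\pi$-periodic $\chi\ge0$ whose zero set is $I$, and put
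$$\tilde S=\sqrt{\tilde E^2+\chi},\qquad S(\theta)=\sum_{j\ge0}\eta(1-\eta)^j\,\tilde S(\theta-(j+1)\omega).$$
Then $S>0$ and $S+\frac\omega\eta DS=\tilde S$, so channel 1 has $\tilde y=\xi^2\tilde S$. The mean shift in the sum is $\omega/\eta\le\xi_0^2$. Hence $S=S_0+O(\xi_0)$ in each $C^l$ norm, where $S_0=\sqrt{E^2+\chi}$.

We have $\tilde S\ge|\tilde E|$ and $|DR|\,\tilde S+DR\,\tilde E=0$. In both cases it follows that $\tilde y_i\in\mathcal C$, that $K_i$ lies in the dual cone of $\mathcal C$, and that $\langle K_i,\tilde y_i\rangle=0$. In case (i), the last identity reads $(|DR|+u_iDR)(\tilde S+u_i\tilde E)=0$. By (7), the first equation of (1) holds.

**Step 4: The gradients are compatible with convexity.** Divide $y$ and multiply $G$ by $\xi^2$ in channels 1–2, and by $\xi^{1/2}$ in channels 4–5. This leaves every pairing $\langle G_i(\theta),y_i(\theta')\rangle$ unchanged. For $\beta=1$, the five rescaled pairs $(y,G)$ are within $O(\xi_0)$ in $C^1$ of
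$$(S_0,0),\quad(E,R),\quad(Z,-Z'),\quad(S_0,0),\quad(0,-R).$$
In case (i), the two terms $\pm u_iR(\theta)S_0(\theta')$ cancel. In both cases the limiting pairing is therefore
$$R(\theta)E(\theta')-Z'(\theta)Z(\theta')=\tfrac14R(\theta)R(\theta')+Z(\theta)Z(\theta').\tag{8}$$

Consider the circulation $\oint\langle G_i,y_i'\rangle$. Channels 1 and 4 are $\pi$-periodic, while channels 2 and 5 change sign under that shift. Their cross terms integrate to zero, and $\|u_i\|=1$, so the circulation does not depend on $i$. Since $\oint RE'=\oint Z'^2>0$, it equals
$$\Big(\oint Z'^2+O(\xi_0)\Big)-\beta^2\Big(\oint Z'^2+O(\xi_0)\Big).$$
Choose $\beta=1+O(\xi_0)$ to make it zero. Then $\varphi_i(\theta)=\int_0^\theta\langle G_i,y_i'\rangle$ is periodic. Define
$$\mathcal B_i(\theta,\theta')=\varphi_i(\theta')-\varphi_i(\theta)-\langle G_i(\theta),y_i(\theta')-y_i(\theta)\rangle=\int_\theta^{\theta'}\langle G_i(r)-G_i(\theta),y_i'(r)\rangle\,dr .$$
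By (8) and the $C^1$ estimates, $\mathcal B_i=\mathcal B_0+O(\xi_0)|\theta'-\theta|^2$. Using (6), fix $\xi_0$ so small that $\mathcal B_i\ge c_0|\theta'-\theta|^2$ for $|\theta'-\theta|\le\pi$.

Now take $N=\lceil2\pi/(\xi_0\gamma)\rceil$, so that $\xi_0/2\le\xi\le\xi_0$. The unscaled functions $y_i$ and $G_i$ then have absolute Lipschitz constants. Hence, for an absolute $c_1\in(0,1]$,
$$\mathcal B_i(\theta,\theta')\ge c_1\big(\|y_i(\theta')-y_i(\theta)\|^2+\|G_i(\theta')-G_i(\theta)\|^2\big).$$

**Step 5: Objectives and initialization.** Let $\theta_0$ be a zero of $DA$, which exists because $DA$ changes sign. By (5), every zero $\theta$ of $DA$ lies outside $I$. So $[\theta,\theta+\omega]$ lies in a plateau of $R$, which gives $DR(\theta)=0$ and $DZ(\theta)\ne0$. In particular, both mode channels have $y=0$ at $\theta_0$, and all agents start at one point.

For each $i$, apply Lemma 5 (Appendix D) to the $N$ triples $(y_i,G_i,\varphi_i)(\theta_t)$, and multiply the resulting function by $\omega/a$. Add a linear function so that $g_{i,0}=p_{i,0}$. This leaves the recursion (1) unchanged and shifts $G$ only in the mode channels.

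The resulting $f_i$ is $\mu'$-strongly convex with $\mu'=c_1\omega/a$. It is $5\omega/(c_1a)$-smooth and satisfies (a). Take
$$c=c_1\xi_0/2,\qquad C=\max\{1/\xi_0,\ 5\xi_0/c_1\}.$$
Then (2) gives $\mu'\ge\mu$ and $5\omega/(c_1a)\le L$. It also gives $\gamma/\eta\le\gamma/(aL)\le\xi_0$, as assumed in Step 2. Moreover, $a\mu'\le\xi_0\gamma\le\gamma/4$.

Finally, $y^\circ_t=\mathbf1w$ forces $DA(\theta_t)=0$. Since $S>0$, the point $w$ is in the relative interior of $\mathcal C$. The mean gradient has component $-\frac\omega a\beta DZ(\theta_t)\neq0$ in the coordinate of channel 3. This proves (b). ∎

### B.2 Proof of Lemma 2

Put $w_t=y_t-y^\circ_t$ and $\tilde w_t=\tilde y_t-\tilde y^\circ_t$. Define $\psi_0=0$ and $\psi_{t+1}=M\psi_t+(I-M)w_t$, so that $\bar\psi_t=0$. As long as the iterates have stayed in the neighborhoods of Lemma 1(a), induction gives $p_t-p^\circ_t=\mu'(w_t-\psi_t)$.

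First suppose that $\epsilon_\Pi=0$. Nonexpansiveness and $\alpha\mu'\le1$ give
$$\|\tilde w_t\|^2\le\|(1-\alpha\mu')w_t+\alpha\mu'\psi_t\|^2\le(1-\alpha\mu')\|w_t\|^2+\alpha\mu'\|\psi_t\|^2 .$$
Next, $w_{t+1}=(M-\eta I)w_t+\eta\tilde w_t$. Since $\gamma\le\eta\le1/4$, every eigenvalue $\lambda_j<1$ satisfies $|\lambda_j-\eta|+\eta\le1-\gamma$. Cauchy–Schwarz in each eigenspace yields
$$\|w_{t+1}\|^2+\gamma\|w_{t+1}^\perp\|^2\le(1-\eta)\|w_t\|^2+\eta\|\tilde w_t\|^2.\tag{9}$$
Let $\|\psi\|_*^2=\langle\psi,(I-M)^\dagger\psi\rangle$. Convexity of the square in each eigenspace gives
$$\|\psi_{t+1}\|_*^2\le\|\psi_t\|_*^2-\|\psi_t\|^2+\|w_t^\perp\|^2.\tag{10}$$

Set $V=\|w\|^2+\frac\gamma2\|w^\perp\|^2+2a\mu'\|\psi\|_*^2$. Because $2a\mu'\le\gamma/2$, these three inequalities imply
$$V_{t+1}\le V_t-a\mu'\big(\|w_t\|^2+\|\psi_t\|^2\big)\le\rho_0^2V_t$$
for some $\rho_0<1$ independent of $\mathcal Y'$.

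In general, $\tilde w_t$ is the sum of a term obeying the same nonexpansiveness bound and a term of norm at most $\epsilon_\Pi$. Since $\sqrt V$ is a norm, $\sqrt{V_{t+1}}\le\rho_0\sqrt{V_t}+O(\epsilon_\Pi)$. If $V_0$ and $\epsilon_\Pi$ are small, induction keeps the run inside the finitely many neighborhoods and within $\varepsilon$ of $y^\circ_t$. ∎

### B.3 Proof of Lemma 3

We omit the index $t$. The map $y^*(\cdot)$ is $\kappa$-Lipschitz, and $\nabla J(x)=\nabla_xF(x,y^*(x))$ is $2\kappa L$-Lipschitz. These are standard consequences of strong concavity and Danskin's theorem; see [15, Lemma 4.3]. With $y^*=y^*(\bar x)$ we have $\delta\ge\frac\mu2\|\bar y-y^*\|^2$, so
$$\|\nabla J(\bar x)-\nabla_xF(\bar z)\|\le\sqrt{2\kappa L\delta}.\tag{11}$$

Let $H(x)=\frac1m\sum_ih(x_i)$. Optimality of $\tilde x$ gives $\langle p,r^x\rangle+\nu(H(\tilde x)-H(x))\le-\|r^x\|^2/b$. Since $M-\nu I$ is nonnegative, Jensen's inequality gives $H(x_{t+1})\le(1-\nu)H(x)+\nu H(\tilde x)$. Smoothness of $J$, the identity $\bar x_{t+1}=\bar x+\bar r^x$, and (11) now prove (3).

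The point $\tilde y$ maximizes the strongly concave function $\langle d,w-y\rangle-\frac1{2\alpha}\|w-y\|^2$ over $w\in\mathcal Y^m$. Write $d=\mathbf1\nabla_yF(\bar z)+e^y$, and use $\langle e^y,w-\tilde y\rangle+\frac1{2\alpha}\|w-\tilde y\|^2\ge-\frac\alpha2\|e^y\|^2$. For every feasible $w$ we obtain
$$\langle\mathbf1\nabla_yF(\bar z),\tilde y-y\rangle\ge\tfrac1{2\alpha}\|\tilde y-y\|^2+\langle\mathbf1\nabla_yF(\bar z),w-y\rangle-\tfrac1{2\alpha}\|w-y\|^2-\tfrac\alpha2\|e^y\|^2 .$$
Take $w=y+\alpha\mu(\mathbf1y^*-y)$. Use $\langle\nabla_yF(\bar z),y^*-\bar y\rangle\ge\delta+\frac\mu2\|y^*-\bar y\|^2$ and multiply by $\eta$:
$$\langle\nabla_yF(\bar z),\bar r^y\rangle\ge\tfrac1{2a}\|r^y\|^2+a\mu\delta-\tfrac a2\big(\mu^2\|y^\perp\|^2+\|e^y\|^2\big).$$
Smoothness of $J$ and $F$ gives
$$\delta_{t+1}-\delta\le\langle\nabla J(\bar x)-\nabla_xF(\bar z),\bar r^x\rangle-\langle\nabla_yF(\bar z),\bar r^y\rangle+\kappa L\|r^x\|^2+\tfrac L2\|r\|^2 .$$
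The last two displays and (11) prove (4). ∎

### B.4 Proof of Lemma 4

Write $\|w\|_T^2=\sum_{t<T}(1-\sigma)^{-t}\mathbb E\|w_t\|^2$. For an eigenvalue $\lambda_j<1$, Young's convolution inequality bounds the norm of the filter $w\mapsto(\sum_{l<t}\lambda_j^{t-1-l}w_l)_t$ by
$$\frac1{\sqrt{1-\sigma}-\lambda_j}\le\frac2{1-\lambda_j}.$$
Since $z_{t+1}=Mz_t+r_t$ and $z_0^\perp=0$, it follows that
$$\|z^\perp\|_T\le\tfrac2\gamma\|r\|_T,\qquad\|(z_{t+1}-z_t)_t\|_T\le3\|r\|_T.$$

Let $\Xi_{i,t}=v_{i,t}-\nabla F_i(z_{i,t})$. We have $\bar s_t=\bar v_t$ and $s_t^\perp=M^ts_0^\perp+\sum_{l<t}M^{t-1-l}(v_{l+1}-v_l)^\perp$. Thus $e$ is a sum of five terms. With $\Lambda=\frac L\gamma\|r\|_T$, their norms are bounded as follows.

1. The initial term $M^ts_0^\perp$ contributes at most $\zeta/\sqrt\gamma$.
2. The filtered differences of exact gradients contribute at most $6\Lambda$.
3. The term $\frac1m\sum_i\nabla F_i(z_{i,t})-\nabla F(\bar z_t)$ contributes at most $L\|z^\perp\|_T\le2\Lambda$.
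4. The filtered differences of $\Xi$ contribute at most $6\Lambda$.
5. The mean $\bar\Xi$ contributes at most $3\Lambda$.

Terms 4 and 5 vanish for inner problems, so we may take $\sigma=0$ to prove these two bounds. The error $\Xi_t$ is the sum of the martingale differences $\phi_l$ since the last full gradient, and
$$\mathbb E\|\phi_l\|^2\le\tfrac{L^2}B\mathbb E\|z_l-z_{l-1}\|^2,\qquad\mathbb E\|\bar\phi_l\|^2=\tfrac1m\mathbb E\|\phi_l\|^2 .$$
Each $\phi_l$ enters the filter twice, at time $l$ and with the opposite sign at the next reset. Its total squared response is at most $\frac4\gamma\|\phi_l\|^2$. Orthogonality of martingale differences gives bound 4. Each $\phi_l$ stays in $\Xi$ for fewer than $q$ steps, so $\|\bar\Xi\|_T^2\le\frac{9qL^2}{mB}\|r\|_T^2$. This gives bound 5.

Therefore $\|e\|_T\le\zeta/\sqrt\gamma+17\Lambda$, and $\|e\|_T^2+L^2\|z^\perp\|_T^2\le2\zeta^2/\gamma+600\Lambda^2$. Multiplying by $a\le\gamma/(50L)$ proves the lemma. ∎

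## Appendix C: Proof of the Theorems

### C.1 Theorem 1

In case (i), take a relative interior point of $\mathcal Y$ and the largest ball around it, within the affine hull, that lies in $\mathcal Y$. This ball touches the relative boundary, and we make a point of contact the origin. A supporting hyperplane of $\mathcal Y$ there is tangent to the ball. In suitable coordinates, $\mathcal Y$ therefore lies in the half-space $\mathcal C$.

As $\varrho\to\infty$, the dilated set $\varrho\mathcal Y$ eventually contains any given compact subset of the relative interior of $\mathcal C$. Hence, for each $w$,
$$\|\Pi_{\varrho\mathcal Y}w-\Pi_{\mathcal C}w\|^2\le\operatorname{dist}(w,\varrho\mathcal Y)^2-\operatorname{dist}(w,\mathcal C)^2\to0 .$$
In case (ii), $\varrho\mathcal Y=\mathcal C$ already.

Take the functions of Lemma 1, and let $y_\varrho^*$ minimize $\sum_if_i$ over $\varrho\mathcal Y$. For large $\varrho$, all the finitely many states $y^\circ_t$ are at distance at least $2\varepsilon$ from $\mathbf1y^*_\varrho$, with $\varepsilon>0$ independent of $\varrho$. For states that are not in consensus this is immediate. For a state $\mathbf1w$, Lemma 1(b) gives a fixed relative neighborhood of $w$ that lies in $\varrho\mathcal Y$ and contains no minimizer.

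By Lemma 2, for large $\varrho$, every run on $\varrho\mathcal Y$ that starts near $y_0^\circ$ stays at distance at least $\varepsilon$ from $\mathbf1y_\varrho^*$. Replace $f_i(y)$ by $\varrho^{-2}f_i(\varrho y)$. This preserves $\mu$ and $L$ and scales those runs to runs on $\mathcal Y$. ∎

### C.2 Theorem 2 and Corollary 4

Add (3) and (4), and use
$$2\sqrt{2\kappa L\delta}\,\|r^x\|\le\tfrac{a\mu}2\delta+\tfrac{4\kappa^2}a\|r^x\|^2,\qquad \|e^x\|\|r^x\|\le\tfrac a2\|e^x\|^2+\tfrac1{2a}\|r^x\|^2,\qquad\tfrac52\kappa L\le\tfrac{\kappa^2}{2a}.$$
The coefficient of $\|r^x\|^2$ is at most $-\frac1b+\frac{5\kappa^2}a\le-\frac1{2b}-\frac1a$. So $\Psi_t=Q_t+\delta_t\ge Q^*$ satisfies
$$\Psi_{t+1}-\Psi_t\le-\Big(\tfrac1{2b}\|r^x_t\|^2+\tfrac{a\mu}2\delta_t+\tfrac a2\mathcal E_t\Big)+a\mathcal E_t-\tfrac2{5a}\|r_t\|^2 .$$
The bracket is at least $\frac b2\mathfrak M_t$. Summing and applying Lemma 4 with $\sigma=0$ proves the first claim.

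For an inner problem, the $x$-terms in (4) are absent. Multiply (4) by $(1-\sigma)^{-t}$ with $\sigma=a\mu$, sum, and apply Lemma 4:
$$(1-\sigma)^{1-T}\delta_T+\tfrac a2\sum_{t<T}(1-\sigma)^{-t}\mathcal E_t\le\delta_0+\zeta^2/L .$$
Both $\delta_t$ and $\mathcal E_t$ are therefore $O((1-a\mu)^t)$, which proves the second claim.

In Corollary 4, $b=\gamma/(600\kappa^2L)$ and $q\ge\sqrt{mn}/(2\gamma)$. A run of $T$ rounds uses at most $mn+T(mn/q+2mB)\le mn+T(4\gamma\sqrt{mn}+2m)$ samples. ∎

### C.3 Theorem 3

The upper bounds follow from Theorem 2 and Lemma 6 (Appendix D). For the lower bounds, fix a relative interior point $y^*$ of $\mathcal Y$. The functions $f_i=\frac\mu2\|y-y^*\|^2$ give $\rho\ge1-a\mu$.

Next take $f_i=\frac L2\|y-y^*\|^2+u_i\langle w,y\rangle$ and $y^0=y^*$, where $w\ne0$ is small and parallel to $\mathcal Y$. Without projection, the error is proportional to $(1-\ell_-)^t-(1-\ell_+)^t$, where
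$$\ell_\pm=\gamma+\tfrac{aL}2\pm\sqrt{\gamma aL+\tfrac{a^2L^2}4}\in(0,2).$$
This error is bounded, so the projection is never active when $w$ is small. Since $\ell_-=\gamma^2/\ell_+\le\gamma^2/(aL)$, we conclude that
$$1-\rho\le\min\{a\mu,\ \gamma^2/(aL)\}\le\min\{1/(4\kappa),\ \gamma/\sqrt\kappa\}.$$
This settles the affine case. For a non-affine set, the first bound gives $1-\rho\le C\gamma/\kappa$ if $a\le C\gamma/L$, and $1-\rho\le\gamma/(c\kappa)$ if $a\ge c\gamma/\mu$. For all other $a$, Theorem 1 gives $\rho\ge1$. ∎

### C.4 The variants of Section 4

In the mode channels of Lemma 1, multiply $y$ by $1-\gamma$, and keep $\tilde y-y$, $P$ and $K$ unchanged. Define $\tilde E$ and $S$ from the new channel 2. The new mixing step and (7) then hold. For the second tracker, also divide $G$ by $1-\gamma$ in those channels. Since $\gamma\le\xi_0$, the $O(\xi_0)$ estimates are unaffected.

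In Lemma 2 we now have $w_{t+1}=M((1-\eta)w_t+\eta\tilde w_t)$, which implies (9) for every $\eta\le1$. For the second tracker, $w_{t+1}$ replaces $w_t$ in the recursion for $\psi$ and in (10). The resulting term $2a\mu'\|w_{t+1}^\perp\|^2$ is absorbed by the unused $\frac\gamma2\|w_{t+1}^\perp\|^2$ in (9). Appendix C.1 applies unchanged. ∎

## Appendix D: Supporting lemmas

**Lemma 5 (Strict interpolation).** *Let $0<c_1\le1$. Suppose that finitely many triples $(y_j,G_j,\varphi_j)$ satisfy, for $j\ne l$,*
$$\mathcal B_{jl}:=\varphi_l-\varphi_j-\langle G_j,y_l-y_j\rangle>0,\qquad \mathcal B_{jl}\ge c_1\big(\|y_l-y_j\|^2+\|G_l-G_j\|^2\big).$$
*Then some $c_1$-strongly convex, $(5/c_1)$-smooth function has gradient $G_j+c_1(w-y_j)$ at all $w$ near $y_j$, for every $j$.*

*Proof.* Put $\hat G_j=G_j-c_1y_j$ and $t=c_1/4$. Define the affine functions
$$\Gamma_j(w)=\varphi_j-\tfrac{c_1}2\|y_j\|^2+\langle\hat G_j,w-y_j\rangle+\tfrac t2\|\hat G_j\|^2 .$$
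At $w_l=y_l-t\hat G_l$ and for $j\ne l$,
$$\Gamma_l(w_l)-\Gamma_j(w_l)=\mathcal B_{jl}-\tfrac{c_1}2\|y_l-y_j\|^2-\tfrac t2\|\hat G_l-\hat G_j\|^2\ge\tfrac14\mathcal B_{jl}>0 .$$
So $\max_j\Gamma_j$ has gradient $\hat G_l$ near $w_l$. Its Moreau envelope with parameter $t$ is convex and $(1/t)$-smooth, and it has gradient $\hat G_l$ near $y_l$. Adding $\frac{c_1}2\|w\|^2$ completes the proof. ∎

**Lemma 6 (Affine sets).** *Let $\mathcal Y$ be affine and $a=\min\{1/(16L),\ \gamma/\sqrt{L\mu}\}$. Then every run of (1) satisfies $\|y_t-\mathbf1y^*\|^2=O((1-\sigma)^t)$ with $\sigma=a\mu/10$.*

*Proof.* We use the classical circle criterion. Restrict the $f_i$ to $\mathcal Y$, so that the projection disappears. Let $\hat y_t=y_t-\mathbf1y^*$ and $\hat g_{i,t}=\nabla f_i(y_{i,t})-\nabla f_i(y^*)$. Then
$$\hat y_{t+2}-2M\hat y_{t+1}+M^2\hat y_t=-a(\hat g_{t+1}-\hat g_t),$$
and in one step the mean of $\hat y_t$ changes by $-a$ times the mean of $\hat g_t$.

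Write $\hat g_t=\frac{L+\mu}2\hat y_t+o_t$, so that $\|o_t\|\le\frac{L-\mu}2\|\hat y_t\|$. On the eigenspace of $1-\ell$, the transfer function from $o$ to $\hat y$, evaluated at the complex point $1-w$, is
$$\frac a{U-a(L+\mu)/2},\qquad U=\frac{(w-\ell)^2}w .$$
We claim that if $|1-w|^2\ge1-\sigma$, then $U$ lies outside the closed disc with diameter $[a\mu,aL]$. This is clear for $w=0$, where $U$ is $0$ or $\infty$. Every point of the disc satisfies $\operatorname{Re}U\ge\frac{|U|^2}{2aL}+\frac{a\mu}2$.

From $\operatorname{Re}w\le(|w|^2+\sigma)/2$ we get
$$\operatorname{Re}U\le\tfrac12(|w|^2+\ell^2+\sigma)+\frac{\sigma\ell^2}{2|w|^2}-2\ell .$$
The inequality $(|w|-\ell)^2\le|U||w|$ gives $\ell^2/|w|\le2\ell+|U|$ and $|w|\le1.2\ell+1.8|U|$. Since $\ell\in\{0\}\cup[\gamma,1]$,
$$\operatorname{Re}U\le\big(3.24+\sigma/\gamma^2\big)|U|^2+4.5\sigma<\frac{|U|^2}{2aL}+\frac{a\mu}2,$$
which proves the claim.

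All poles therefore lie inside the circle of radius $\sqrt{1-\sigma}$. On that circle, the gain times $(L-\mu)/2$ is at most some $\rho_1<1$. In the weighted norm of Appendix B.4, Parseval's identity and causality give $\|\hat y\|_T\le O(1)+\rho_1\|\hat y\|_T$, uniformly in $T$. Hence $\|\hat y\|_T$ is bounded, and the lemma follows. ∎
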